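# Reading the Mean-Reversion Rate off a Generalized Beta Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Generalized Beta (mGB) distribution is the steady state of a mean-reverting stochastic differential equation (SDE), but it does not depend on how fast that SDE runs. We ask how much about the rate survives when $n$ observations of the stationary process, taken at a fixed time step, are sorted. We take the steady state as known, with scale parameters $\beta_2\le\beta_1\le\infty$, and the rate as confined to a compact interval of positive values. The answer depends on the logarithmic length of the power-law range that the sample can reach,

$$\Lambda=\min\{\alpha\log(\beta_1/\beta_2),\ (\log n)/(q+1)\}.$$

The minimax squared error is of order $1/(1+\Lambda)$, uniformly in $n$ and in the cutoff $\beta_1$. As $\Lambda\to\infty$, the Fisher information is asymptotic to an explicit multiple of $\Lambda$, and quadratic functions of the histogram attain the corresponding local minimax constant. Thus an unterminated power-law tail reveals the rate, with error of order $(\log n)^{-1/2}$. A fixed cutoff, or negative Dragon King, rules out consistent estimation.

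## 1. Introduction

Distributions of the Generalized Beta (GB) family [1] are standard models of income and volatility, and many of them are steady states of mean-reverting SDEs [2]. Liu and Serota [3] found an SDE for the top of this hierarchy. Its steady state, mGB, follows a power law above a scale $\beta_2$ and terminates at a scale $\beta_1$. Fitting it to realized volatility, they interpreted the termination as negative Dragon King behavior [3, 4]. Such fits use the data only after sorting. Speeding up the SDE leaves mGB unchanged, so the sorted data appear to say nothing about the mean-reversion rate.

Our first objective is to decide whether this is so. The rate does affect the fluctuations of the histogram around the steady state. We show that each decade of the power-law range carries asymptotically the same, finite, amount of information about it. The total is therefore limited by the cutoff or by the largest observation, whichever comes first.

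Our second objective is to find that amount exactly. The likelihood of a sorted sample is a sum over $n!$ orderings, and one must show that no feature of it is more informative than the obvious quadratic statistics. We do this with an exact identity obtained by reversing a segment of the path. The reversal is the "2-opt" move of combinatorial optimization [5].

For a fixed finite state space, the law of the counts is described by Kolmogorov's local limit theorem [6]. Hutter [7] tests independence from shuffled data by using repeated values, which do not occur here. The closest results we know in continuous spaces are those of Han and Niles-Weed [8], on shuffled independent observations with different laws, and of Harchaoui, Liu and Pal [9], on independent pairs whose pairing is lost. Both give conditions under which the shuffled data are contiguous to independent data. Algorithms for restoring lost time labels are proposed in [10, 11]. These works do not give the information in the sorted path of a stationary diffusion. For power-law tails this information diverges, and the task is to find its exact growth.

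Sec. 2 states the result. Sec. 3 estimates the transition density, and Sec. 4 derives the reversal identity and a uniform bound on the information. Sec. 5 finds the exact constant. Sec. 6 constructs the estimators and considers market volatility. Sec. 7 is a summary.

## 2. Generalized Beta Diffusion and Its Sorted Sample

Let $X$ be the observed variable, and put $Y=(X/\beta_2)^\alpha$ and $b=(\beta_1/\beta_2)^\alpha$. In these units the SDE of [3] reads

$$dY=-\gamma(Y-\theta)\,du+\kappa_2\sqrt{\sigma(Y)}\,dW_u,\qquad \sigma(Y)=Y(1+Y)(1-Y/b).\tag{1}$$

An endpoint that can be reached is taken to be instantaneously reflecting. The steady-state density of $Y$ is proportional to

$$Y^{p-1}(1-Y/b)^{q-1}(1+Y)^{-p-q-1},\qquad p=\frac{2\gamma\theta}{\kappa_2^2},\qquad q+\frac{p+q}{b}=\frac{2\gamma}{\kappa_2^2}.$$

Then $X$ has the mGB distribution used for fitting in [3]. For $b=\infty$ it has a Generalized Beta Prime (GB2) distribution.

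We observe the stationary process at $n$ times spaced by $\Delta$, and keep only the sorted values. With the steady state known, the one remaining parameter is

$$t=\frac{\kappa_2^2\Delta}{2}=\frac{\gamma\Delta}{q+(p+q)/b}.$$

Let $\mathcal I(t)$ be the Fisher information of the sorted sample. For an interval $T$, let $\mathcal R(T)=\inf_{\hat t}\sup_{t\in T}E_t(\hat t-t)^2$, where $\hat t$ runs over functions of the sorted sample. Define

$$\nu=q+1,\qquad \Lambda=\min\Big\{\log b,\frac{\log n}{\nu}\Big\},\qquad \omega(\xi)=\xi^2+\frac{\nu^2}{4},$$

$$J(t)=\frac1{2\pi}\int_0^\infty\frac{\omega^2}{\sinh^2(t\omega)}\,d\xi .\tag{2}$$

**Theorem.** *Fix $p,q>0$ and $0<t_0<t_1<\infty$. Let $n\ge2$, $1\le b\le\infty$ and $t\in[t_0,t_1]$.*

*(a) There are constants $c,C>0$, independent of $n$, $b$ and $t$, such that*

$$\mathcal I(t)\le C(1+\Lambda),\qquad \frac{c}{1+\Lambda}\le\mathcal R([t_0,t_1])\le\frac{C}{1+\Lambda}.$$

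*(b) As $\Lambda\to\infty$, with any relation between $n$ and $b$, we have $\mathcal I(t)/\Lambda\to J(t)$ uniformly in $t$.*

*(c) For $t\in(t_0,t_1)$, the lower and upper limits of $\Lambda\,\mathcal R([t-\eta,t+\eta])$ as $\Lambda\to\infty$ both tend to $1/J(t)$ as $\eta\to0$.*

Expression (2) is Whittle's information per unit length [12] for a stationary Gaussian field with spectral density

$$V(\xi)=\coth(t\omega/2).$$

Heuristically, the normalized histogram in the variable $\log Y$ is such a field on an interval of length $\Lambda$. By comparison, the information in the ordered series grows linearly in $n$.

## 3. Transition Density and Score

We pass to the coordinate $r=\int_0^Y\sigma^{-1/2}\in[0,\ell]$, which preserves order, and measure time in units of $2/\kappa_2^2$. The generator becomes $m^{-1}\partial_r m\,\partial_r$, and the steady state is $\mu(dr)=m(r)\,dr$, with

$$m\propto Y^{p-1/2}(1-Y/b)^{q-1/2}(1+Y)^{-p-q-1/2}.$$

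We have $r\asymp Y^{1/2}$ for $Y\le1$, $r=\log Y+O(1)$ for $Y\ge1$, and $\ell-r\asymp(1-Y/b)^{1/2}$ for $Y\ge b/2$. Hence $\ell=\log b+O(1)$ and, uniformly in $b$,

$$m(r)\asymp e^{-\nu r}\min(1,r)^{2p-1}\min(1,\ell-r)^{2q-1},\qquad \mu(B_z)\asymp e^{-\nu z},\tag{3}$$

where $B_z=[z-1,z+1]\cap[0,\ell]$. The drift is

$$\frac{m'}{m}=\sqrt\sigma\,\Big(\frac{p-1/2}{Y}-\frac{q-1/2}{b-Y}-\frac{p+q+1/2}{1+Y}\Big).$$

It is bounded at distance at least 1 from both ends. As the distance to both ends grows, it tends to $-\nu$ and its derivatives tend to zero. From now on we take $\Lambda=\min\{\ell,(\log n)/\nu\}$, which changes $\Lambda$ by $O(1)$.

Let $k_s(x,y)$ be the symmetric transition density with respect to $\mu$, and let $K$ be the transition operator at time $t$. Denote the observations by $R_1,\dots,R_n$, and call a pair $e=(R_i,R_{i+1})$ an *edge*. An edge has Lebesgue density $P(x,y)=m(x)k_t(x,y)m(y)$.

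We use two standard consequences of (3). First, Muckenhoupt's criterion [13] gives a spectral gap that is uniform in $b$. So there is $\rho<1$ such that functions of the past and of the future, separated by $j$ steps, have correlation at most $\rho^j$. In particular,

$$\operatorname{Var}\sum_{N\text{ consecutive edges}}v(e)\le CN\,Ev^2.\tag{4}$$

Second, the weights (3) satisfy volume doubling and the scale-invariant Poincaré inequality on intervals of bounded length, uniformly in $b$ (see [14] for power weights). These two properties imply the parabolic Harnack inequality [15]. For $s,s'$ in a compact subset of $(0,\infty)$ and $d>0$, it gives

$$k_s(w,x)\le C_d\,k_{s'}(z,x)\qquad\text{if } s'\ge s+d,\ |w-z|\le1.\tag{5}$$

Put $\tau=t/2$ and $s_z(x)=\partial_z\log k_\tau(z,x)$. For an edge $(x,y)$ define

$$u^0_z=\frac{k_\tau(z,x)k_\tau(z,y)}{k_t(x,y)},\qquad u^i_z=s^i_z\,u^0_z,\qquad (s^0_z,s^1_z,s^2_z,s^3_z)=\big(1,\ s_z(x),\ s_z(y),\ s_z(x)s_z(y)\big).$$

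For each edge, $u^0_z\,m(z)\,dz$ is a probability measure, the law of the midpoint of the path. If the edge law is weighted by $u^0_z$, then $x$ and $y$ become independent, each with law $k_\tau(z,\cdot)\mu$.

**Lemma 1.** *For $1\le j\le4$, $0\le l\le4$ and $0\le i\le3$,*

$$E\big[(u_z^0)^j|s^i_z|^l\big]\le C\mu(B_z)^{1-j}.$$

*Moreover, $\mu(B_z)\,E\big[(u^i_z)^2;\ |x-z|+|y-z|>L\big]\to0$ as $L\to\infty$, uniformly in $z$, $b$ and $t$.*

*Proof.* We use analyticity in time, in the manner of Davies [16]. Let

$$\Gamma=(\mu(B_z)\mu(B_x))^{-1/2},\qquad \Theta(x)=\Gamma/k_\tau(z,x).$$

Integrating (5) gives $k_s(z,z)\le C/\mu(B_z)$ for $s\ge\tau/4$. By the spectral theorem, $|k_s(w,x)|\le C\Gamma$ for complex $s$ with $\operatorname{Re}s\ge\tau/4$ and $w\in B_z$. In particular, $\Theta\ge c$.

On the slit $[\tau/2,\tau-d]$, (5) gives the better bound $C_d\,k_\tau(z,x)$. Choose $d$ so small that this slit has harmonic measure at least $15/16$ in the slit half-plane, seen from the disc $|s-\tau|\le d/2$. On that disc the two-constants theorem gives

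$$|k_s(w,x)|\le Ck_\tau(z,x)\,\Theta^{1/16},\qquad w\in B_z.\tag{6}$$

By Cauchy's formula, the same bound holds at $s=\tau$ for $\partial_sk_s=m^{-1}\partial_w(m\,\partial_wk_s)$.

We integrate this equation once in $w$. If $z$ is within distance 1 of an end, we integrate from the nearest end, where $m\,\partial_wk_\tau=0$. Otherwise we integrate from a point of $[z-\frac12,z+\frac12]$ at which the mean value theorem and (6) bound $\partial_wk_\tau$. In both cases (3) gives $|s_z(x)|\le C\Theta^{1/16}$.

Exchanging $z$ and $w$ in (6) gives $k_\tau(w,x)\ge c\,k_\tau(z,x)\Theta^{-1/15}$. Since $k_t(x,y)\ge\int_{B_z}k_\tau(w,x)k_\tau(w,y)\mu(dw)$, we obtain

$$u^0_z\le C\mu(B_z)^{-1}\big(\Theta(x)\Theta(y)\big)^{1/15}.$$

After weighting by $u^0_z$, the first claim needs at most the power $7/15$ of $\Theta$. It therefore suffices to bound

$$\int\Theta^{1/2}k_\tau(z,\cdot)\,d\mu=\int\big(\Gamma\,k_\tau(z,\cdot)\big)^{1/2}d\mu.$$

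A unit interval at distance $h$ from $z$ has transition probability at most $Ce^{-ch^2}$, because the drift is bounded away from the ends. By Cauchy–Schwarz and (3), it contributes at most $Ce^{Ch-ch^2/2}$, which is summable. The second claim follows from the first by Cauchy–Schwarz and the same tail bound. ∎

Differentiating $k_t(x,y)=\int k_\tau(z,x)k_\tau(z,y)\mu(dz)$ and using the Dirichlet form, we find

$$\partial_t\log k_t(e)=-\int_0^\ell u^3_z(e)\,m(z)\,dz.$$

Let $\mathcal G$ be the $\sigma$-field of the sorted sample. For an interval $D$, put

$$S_D=-\sum_e\int_Du^3_z(e)\,m(z)\,dz.$$

The score of the ordered sample is $S_{[0,\ell]}$, so

$$\mathcal I(t)=\big\|E[S_{[0,\ell]}\mid\mathcal G]\big\|_2^2.$$

We have $Eu^0_z=1$ and $Eu^i_z=0$ for $i\ge1$. Cauchy–Schwarz for the midpoint law and Lemma 1 give $E(\int_Du^3_zm\,dz)^2\le C\mu(D)$. With (4), this yields

$$\|S_D\|_2^2\le Cn\,\mu(D).\tag{7}$$

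Hence $\|S_{[\Lambda,\ell]}\|_2\le C$. On $[0,\Lambda]$ we must use the loss of order.

## 4. Reversal of Path Segments

For functions $\varphi,\psi$ on $[0,\ell]$, write $[\varphi,\psi](x,y)=\varphi(x)\psi(y)/P(x,y)$. All brackets below are square-integrable.

**Lemma 2.** *Let $e=(R_i,R_{i+1})$ and $e'=(R_j,R_{j+1})$ with $i<j$. If $\Phi$ is bounded and unchanged by reversing the order of $R_{i+1},\dots,R_j$, then*

$$E\,\Phi\,\big\{[\psi,\chi](e)\,[\varphi,\varphi](e')-[\psi,\varphi](e)\,[\chi,\varphi](e')\big\}=0.$$

*Proof.* With $e=(x,y)$ and $e'=(x',y')$, the expression in braces is

$$\frac{\psi(x)\varphi(y')\{\chi(y)\varphi(x')-\varphi(y)\chi(x')\}}{P(e)P(e')}.$$

The reversal exchanges $y$ and $x'$, so the numerator changes sign. The joint density of the sample divided by $P(e)P(e')$ is unchanged, because $k_t$ is symmetric. ∎

Fix $M\ge4$, and split the edges into consecutive blocks $1,\dots,M$ of length $N=\lfloor(n-1)/M\rfloor$. Fewer than $M$ edges are left over. They contribute $O(1)$ to the $L^2$ norm of $S_D$, and we omit them. For a block $A$, put

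$$W_A(v)=N^{-1/2}\sum_{e\in A}(v(e)-Ev).$$

We write $\equiv$ for equality of conditional expectations given $\mathcal G$.

Suppose that $\int\varphi=1$ and $\int\psi=\int\chi=0$. Summing Lemma 2 over $e\in A$ and $e'\in B$, for $A<B$, gives

$$\sqrt N\,W_A[\psi,\chi]\equiv W_A[\psi,\varphi]\,W_B[\chi,\varphi]-W_A[\psi,\chi]\,W_B[\varphi,\varphi].\tag{8}$$

For $A>B$, time reversal gives the same identity with first product $W_A[\varphi,\chi]\,W_B[\varphi,\psi]$. Both identities survive multiplication by a bounded function of any other block that does not lie between $A$ and $B$. The left side of (8) is of order $\sqrt n$, while the right side is of order one.

Take $\varphi=m\,k_\tau(z,\cdot)$ and $\psi=\chi=m\,\partial_zk_\tau(z,\cdot)$. The brackets are then the functions $u^i_z$. Put $\tilde u^i_z=\sqrt{m(z)}\,u^i_z$. The contribution of block $A$ to $S_D$ satisfies

$$S_{D,A}\equiv\int_D\big\{W_A(\tilde u^3_z)W_B(\tilde u^0_z)-W_A(\tilde u^i_z)W_B(\tilde u^i_z)\big\}\,dz,\tag{9}$$

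where $i=1$ if $A<B$ and $i=2$ if $A>B$.

Call a family of edge functions $v_z$ *local* if, for some constants $C$ and $L$,

- $|v_z|\le Cm(z)^{-1/2}$;
- $v_z(x,y)=0$ unless $x$ or $y$ is within $L$ of $z$.

We use local families only for $z$ far from both ends, where they satisfy $Ev_z^2\le C$.

**Lemma 3.** *Let $|A-B|\ge2$. Let $w_z$ be one of the $\tilde u^i_z$ or a local family, and suppose that $\int_D\|v_z\|_4\|w_z\|_4\,dz\le Cn^C$. Then*

$$\Big\|\int_DW_A(v_z)W_B(w_z)\,dz\Big\|_2^2\le C_w\int_DEv_z^2\,dz+Cn^{C}\rho^N .$$

*Proof.* Expand the square as a double integral over $z$ and $z'$. The blocks are separated by at least $N$ steps. Making them independent therefore changes the result by at most

$$\rho^N\Big(\int_D\|W_A(v_z)\|_4\|W_B(w_z)\|_4\,dz\Big)^2\le Cn^C\rho^N.$$

For independent blocks, apply (4) to each block in turn. This gives the bound $C\,Eh^2$, where $h=\int_Dv_z(e)w_z(e')\,dz$ and $e,e'$ are independent edges.

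If $w=\tilde u^i$, Cauchy–Schwarz for the midpoint law of $e'$ gives

$$h^2\le\int_Dv_z(e)^2\,\big(u^0_z(s^i_z)^2\big)(e')\,dz,$$

and Lemma 1 applies. If $w$ is local, then $h^2\le4L\int_Dv_z(e)^2w_z(e')^2\,dz$. ∎

On $[0,\Lambda]$ we have $\mu(B_z)\ge c/n$. Lemma 1 then supplies the fourth-moment condition for the $\tilde u^i_z$, and also gives $E(\tilde u^i_z)^2\le Cm(z)/\mu(B_z)$. The last expression has a bounded integral over every unit interval. Using (9) with $M=4$, and (7) for $n\le4$, we conclude that

$$\|E[S_D\mid\mathcal G]\|_2^2\le C(1+|D|)\qquad\text{for every interval }D\subset[0,\Lambda].\tag{10}$$

Together with (7), this proves $\mathcal I(t)\le C(1+\Lambda)$.

## 5. Information in the Power-Law Range

To prove (b), take any sequence of parameters along which $\Lambda\to\infty$ and $t$ converges. Limiting objects are evaluated at the limit of $t$. Fix $0<\delta<1/4$ and put

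$$I=[\delta\Lambda,(1-\delta)\Lambda].$$

By (7) and (10), the scores from outside $I$ contribute $O(1+\sqrt{\delta\Lambda})$ to $\sqrt{\mathcal I}$. On $I$ we have $m(z)\to0$ and $n\,m(z)\ge cn^\delta$. Also $\Lambda\le(\log n)/\nu$, so errors of size $n^{-c}$ stay negligible after integration over $I$ or $I^2$. All limits below are uniform in $z\in I$.

Seen from $z$, the process converges to Brownian motion with generator $\partial^2-\nu\partial$. The rescaled kernels are locally bounded by (5), so interior parabolic estimates give convergence in $C^1$ on compact sets:

$$m(z)k_s(z+x,z+y)\to k^\infty_s(x,y)=\frac{e^{\nu(x+y)/2-\nu^2s/4-(x-y)^2/4s}}{\sqrt{4\pi s}}.\tag{11}$$

Also $m(z+x)/m(z)\to e^{-\nu x}$. Put $P^\infty=e^{-\nu(x+y)}k_t^\infty$, and define $U^i$ from $k^\infty$ as $u^i_0$ was defined from $k$. By (11) and the tail bound in Lemma 1,

$$(\tilde u^i_z\sqrt P)(z+\cdot,z+\cdot)\to U^i\sqrt{P^\infty}\quad\text{in }L^2(\mathbb R^2).\tag{12}$$

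### Fluctuations of local statistics

For a bounded function $f$ with compact support, put

$$f_z(x)=f(x-z)/\sqrt{m(x)},\qquad \hat f(\xi)=\int e^{-i\xi x}f(x)\,dx.$$

We regard $f_z$ as a local function of the first point of an edge.

**Lemma 4.** *For a local family, $\|W_A(v_z)\|_6\le C$. For bounded compactly supported $f,g$ and a real $M\times M$ matrix $(c_{AB})$,*

$$\frac1{|I|}\operatorname{Var}\sum_{A,B}c_{AB}\int_IW_A(f_z)W_B(g_z)\,dz$$

*converges to*

$$\frac1{2\pi}\int_{\mathbb R}V^2\Big\{|\hat f|^2|\hat g|^2\sum c_{AB}^2+\operatorname{Re}\big((\hat f\,\overline{\hat g})^2\big)\sum c_{AB}c_{BA}\Big\}\,d\xi.\tag{13}$$

*Proof.* Consider $j\ge3$ local functions centered at $z_1,\dots,z_j$, and let $m_*=\min_i m(z_i)$. Evaluate them on edges whose ordered times have largest gap $h$. Their joint cumulant is at most

$$C\min(m_*,\rho^{h})\prod_i m(z_i)^{-1/2}.$$

Indeed, each term of its moment expansion contains a factor supported on an event of probability $O(m_*)$. Also, the cumulant would vanish if the two sides of the gap were independent.

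There are $O(n(h+1)^{j-2})$ choices of times with largest gap $h$. Hence the joint cumulant of the corresponding $W$'s is

$$O\big((nm_*)^{1-j/2}\log^{j-1}n\big)=O(n^{-\delta/3}).$$

With (4), this proves the moment bound. It also shows that the variance may be computed by Wick's rule. Covariances between different blocks are $O(1/N)$ and can be dropped.

Within a block, with $\bar f_z=f_z-\mu(f_z)$,

$$\operatorname{Cov}\big(W_A(f_z),W_A(g_w)\big)=\langle F_z,g_w\rangle_\mu,\qquad F_z=\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)K^{|h|}\bar f_z.\tag{14}$$

For fixed $h\ge0$, the function $(\sqrt m\,K^h\bar f_z)(z+\cdot)$ converges in $L^2(\mathbb R)$ to the function with Fourier transform $e^{-ht\omega}\hat f$. Weak convergence follows from (11) and $\mu(f_z)\to0$. Convergence of the norms follows from (11) at time $2ht$.

The terms of (14) are dominated by $C\rho^{|h|}$ in norm, and $\sum_he^{-|h|t\omega}=V$. So $(\sqrt mF_z)(z+\cdot)$ converges in $L^2$ to the function with transform $V\hat f$. By Young's inequality, the covariance (14) converges in $L^2$ as a function of $w-z$. Parseval's identity for the two Wick pairings gives (13). ∎

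### Reduction from edges to points

Let $\mathcal N\subset L^2(P^\infty)$ be the span of the functions $\psi(x)\chi(y)/P^\infty(x,y)$, where $\psi$ and $\chi$ are bounded, have compact support and integrate to zero. Let $\mathcal H=L^2(e^{-\nu x}dx)$.

**Lemma 5.** *If $U\in L^2(P^\infty)$ is orthogonal to every $h_1(x)+h_2(y)$ with $h_1,h_2\in\mathcal H$, then $U$ lies in the closure of $\mathcal N$.*

*Proof.* It suffices to show that every $v\perp\mathcal N$ is such a sum. Orthogonality gives $v=h_1(x)+h_2(y)$ with $h_1,h_2$ locally square-integrable.

On $[j,j+1]\times[j,j+2]$ we have $P^\infty\ge ce^{-\nu j}$. Therefore

$$\sum_{j\in\mathbb Z}e^{-\nu j}\inf_{a}\int_j^{j+2}(h_2-a)^2<\infty.$$

If $a_j$ is the mean of $h_2$ on $[j,j+1]$, it follows that $e^{-\nu j/2}(a_{j+1}-a_j)$ is square-summable. So $a_j$ has a limit $a$ as $j\to-\infty$. The sequence $e^{-\nu j/2}(a_j-a)$ is also square-summable, being a convolution of the previous one with a geometric sequence. Thus $h_2-a\in\mathcal H$, and then $h_1+a\in\mathcal H$. ∎

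Let $K^\infty$ be the limiting transition operator on $\mathcal H$. After conjugation by $e^{-\nu x/2}$ it is the Fourier multiplier $e^{-t\omega}$, so its norm is less than 1. The orthogonal projection $h_1(x)+h_2(y)$ of $U^i$ solves

$$h_1+K^\infty h_2=g_1,\qquad K^\infty h_1+h_2=g_2,$$

where $g_1$ and $g_2$ are the conditional means of $U^i$ given $x$ and given $y$.

For $U^3$, both means vanish. For $U^1$ and $U^2$, one mean vanishes and the other is $\partial_zk_\tau^\infty(z,\cdot)|_{z=0}$. For $U^0$, both equal $k^\infty_\tau(0,\cdot)$. In every case $e^{-\nu x/2}h_1$ and $e^{-\nu x/2}h_2$ are Schwartz functions. For $U^1$ and $U^2$, their sum is the same function $f_*$, given by

$$\hat f_*=\frac{\nu/2-i\xi}{2\cosh(t\omega/2)},\qquad V|\hat f_*|^2=\frac{\omega}{2\sinh(t\omega)},\qquad \frac1{2\pi}\int_{\mathbb R} V^2|\hat f_*|^4d\xi=\frac J2.\tag{15}$$

Given $\varepsilon>0$, let $f_1,f_2$ be the truncations of $e^{-\nu x/2}h_1$ and $e^{-\nu x/2}h_2$ to $[-L,L]$, with $L$ large. By Lemma 5, (11) and (12), there is a local family

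$$v^i_z=(f_1)_z(x)+(f_2)_z(y)+\sqrt{m(z)}\sum_{l}\big[\psi_l(\cdot-z),\chi_l(\cdot-z)\big](x,y)\tag{16}$$

with $\limsup\,\sup_{z\in I}\|\tilde u^i_z-v^i_z\|_2\le\varepsilon$. Here the sum is finite, and $\psi_l,\chi_l$ are as in the definition of $\mathcal N$. The same $L$ can be used for all $i$.

Now average (9), with $D=I$, over all $B$ with $|A-B|\ge2$, and sum over $A$. The weights $c_{AB}$ are $1/(M-2)$ or $1/(M-3)$ for such pairs and zero for the others. We make three replacements.

1. Replace each first factor $\tilde u^i$ by (16). Then replace each second factor by a family (16) of much finer accuracy, chosen after the first. By Lemma 3, the total $L^2$ error is at most $CM\varepsilon\sqrt\Lambda$ for large $\Lambda$.

2. Remove the brackets in (16). For a bracket in block $A$, use (8) with a block adjacent to $A$ and with $\varphi=1_{[z,z+1]}$. This identity may be multiplied by the factor from block $B$, since $B$ is not adjacent to $A$. Each bracket in it is $m(z)^{-1/2}$ times a local family. The term is thus $\equiv$ to $(Nm(z))^{-1/2}$ times a sum of products of three local $W$'s. By Hölder's inequality and Lemma 4, its norm is $O(n^{-\delta/2})$. Brackets in block $B$ are removed in the same way.

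3. Replace $(f_2)_z(y)$ by $(f_2)_z(x)$. The difference telescopes and changes $W$ by $O(n^{-\delta/2})$.

The term containing $\tilde u^3$ has now disappeared, because its projection is zero. We are left with

$$S_I\equiv-\sum_{A,B}c_{AB}\int_IW_A(f_z)W_B(g_z)\,dz+O_{L^2}(M\varepsilon\sqrt\Lambda),\tag{17}$$

where $f$ and $g$ are truncations of $f_*$ that tend to $f_*$ in $L^1\cap L^2$ as $\varepsilon\to0$.

Define the $\mathcal G$-measurable statistics

$$Z(f_z)=n^{-1/2}\sum_{i=1}^n\bar f_z(R_i),\qquad Q(f,g)=\int_IZ(f_z)Z(g_z)\,dz.$$

Up to $o(1)$ in $L^2$, $Q(f,g)$ is the quadratic form of Lemma 4 with all weights equal to $1/M$. Since $\sum(c_{AB}-1/M)^2=O(1/M)$, Lemma 4 and (17) give

$$\limsup\,\Lambda^{-1/2}\big\|E[S_I\mid\mathcal G]+Q(f,g)-EQ(f,g)\big\|_2\le C\big(M\varepsilon+M^{-1/2}\big).$$

By (13) and (15), the limit of $\operatorname{Var}Q(f,g)/|I|$ tends to $J$ as $\varepsilon\to0$. Letting $\varepsilon\to0$, then $M\to\infty$, and then $\delta\to0$ proves (b).

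## 6. Estimation of the Rate, with Market Volatility as an Illustration

The van Trees inequality [17], applied with a $\cos^2$ prior on an interval $T$ of half-length $\eta$, gives

$$\mathcal R(T)\ge\Big(\sup_T\mathcal I+\pi^2/\eta^2\Big)^{-1}.$$

The lower bounds in (a) and (c) follow from the results already proved for $\mathcal I$.

For the upper bounds, fix a bounded nonzero $f$ with compact support. Put

$$\hat Q=Q(f,f)/|I|,\qquad G(t)=E_t\hat Q.$$

By (14), with $n$ in place of $N$,

$$G(t)\to\frac1{2\pi}\int_{\mathbb R}V|\hat f|^2d\xi.$$

The same formula and the spectral gap extend $G$ analytically to $\operatorname{Re}t>0$, with locally uniform bounds. By Vitali's theorem and Lemma 4, uniformly on $[t_0,t_1]$,

$$G'(t)\to-\frac1{4\pi}\int_{\mathbb R}\frac{\omega|\hat f|^2}{\sinh^2(t\omega/2)}\,d\xi<0,\qquad |I|\operatorname{Var}_t\hat Q\to\frac1{\pi}\int_{\mathbb R}V^2|\hat f|^4d\xi.\tag{18}$$

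For large $\Lambda$, let $\hat t$ be the point of $T$ at which $G$ is closest to $\hat Q$. Then

$$E_t(\hat t-t)^2\le\frac{\operatorname{Var}_t\hat Q}{\min_T|G'|^2}.$$

This proves the upper bound in (a), which is trivial for bounded $\Lambda$.

For (c), let $f$ be a truncation of the function $f_*$ belonging to the center $t$ of $T$. As the truncation is removed, the two limits in (18) at that point tend to $-J(t)$ and $J(t)$. Both limits are continuous in the parameter. Letting $\eta\to0$, removing the truncation and letting $\delta\to0$ gives the constant $1/J(t)$. This completes the proof of the Theorem. ∎

The two terms in $\Lambda$ are equal at $n=(\beta_1/\beta_2)^{\alpha(q+1)}$, roughly the sample size at which the cutoff is first reached. Below this size the optimal squared error falls like $1/\log n$. Above it, further data improve the error by at most a constant factor.

For orientation, take the mGB fits to S&P500 realized volatility in Table 2 of [3], for which $n\approx13{,}000$.

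| Fit | $\log b$ | $(\log n)/(q+1)$ |
|---|---|---|
| Daily | 4.2 | 3.4 |
| Monthly | 6.7 | 6.3 |

Both fits are near the crossover. The information about $\log\gamma$ is asymptotically $\Lambda t^2J(t)$, and from (2),

$$t^2J(t)\sim\frac{3\zeta(3/2)}{16\sqrt{2\pi t}}\approx\frac{0.195}{\sqrt t}\qquad(t\to0).$$

For the daily fit and an illustrative value $t=0.1$, this information is about 2. These numbers are only indicative, since $\Lambda$ is small and realized volatility is not a directly sampled diffusion. They suggest that fifty years of sorted data cannot fix the rate to much better than a factor of two.

## 7. Summary

For the stationary mGB or GB2 diffusion with $\beta_1\ge\beta_2$, sampled at a fixed step, with known steady state and a rate in a compact interval of positive values, we have shown the following.

- The sorted sample determines the rate with minimax squared error of order $1/(1+\Lambda)$, uniformly in the sample size and the cutoff.
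- As $\Lambda\to\infty$, its Fisher information is asymptotic to $\Lambda J(t)$, with $J$ given by (2). Quadratic statistics of the histogram attain the local minimax constant $1/J(t)$.
- For GB2, the optimal local squared error is asymptotically $(q+1)/(J(t)\log n)$. For a fixed finite $\beta_1$, no function of the sorted sample estimates the rate consistently.
- The lower bounds come from the exact reversal identity (8), which reduces the score from order $\sqrt n$ to order $\sqrt{1+\Lambda}$.

The lower bounds remain valid when the steady state is unknown. We have not proved that the constant can be attained in that case, nor treated the other limits of the GB hierarchy.
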